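# A Short Convergence Proof for the Proximal Parallel Alternating Direction Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of Sun and Liu's convergence theorem for the proximal parallel alternating direction method. The function defining the step size is, apart from its proximal terms, half the sum of the squared sides of a quadrilateral. Both estimates needed for convergence can be read from this quadrilateral. We assume continuous monotone operators, a primal-dual solution, solvable subproblems and a positive definite underlying metric. The dual parameter may be any $\tau>0$. The theorem concerns the descent step that Sun and Liu analyze. Their displayed algorithm contains an extra factor $G^{-1}$, and we show that with this factor the iterates can diverge.**

***Keywords*—structured variational inequalities, parallel splitting, Fejér monotonicity, global convergence**

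## I. Introduction

We study the structured variational inequality

$$\text{find } u^*\in\Omega \text{ with } (u-u^*)^\top T(u^*)\ge 0,\quad \forall u\in\Omega, \tag{1}$$

where

$$u=\begin{pmatrix}x\\y\end{pmatrix},\quad T(u)=\begin{pmatrix}f(x)\\g(y)\end{pmatrix},\quad \Omega=\{(x,y)\in\mathcal X\times\mathcal Y \mid Ax+By=b\}.$$

The sets $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are nonempty, closed and convex, and the maps $f:\mathcal X\to\mathbb R^n$ and $g:\mathcal Y\to\mathbb R^m$ are continuous and monotone. The constraint data are $A\in\mathbb R^{r\times n}$, $B\in\mathbb R^{r\times m}$ and $b\in\mathbb R^r$.

In the multiplier form of (1), one seeks $w^*=(x^*,y^*,\lambda^*)$ in $\mathcal W=\mathcal X\times\mathcal Y\times\mathbb R^r$ such that

$$\begin{cases}(x'-x^*)^\top\{f(x^*)-A^\top\lambda^*\}\ge0, & \forall x'\in\mathcal X,\\ (y'-y^*)^\top\{g(y^*)-B^\top\lambda^*\}\ge0, & \forall y'\in\mathcal Y,\\ Ax^*+By^*=b.\end{cases} \tag{2}$$

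We write $\mathcal W^*$ for the set of these points.

He [2] proposed solving the $x$- and $y$-subproblems of the augmented Lagrangian method in parallel and correcting the result by a descent step. Jiang and Yuan [3] refined the descent direction. Sun and Liu [1] added proximal terms and a dual parameter $\tau\in(\sqrt2/2,\sqrt2)$. Their main result [1, Theorem 2] is that the iterates converge to a point of $\mathcal W^*$. It rests on four lemmas, a contraction theorem and a corollary.

The shortest earlier route to this result that we know uses the prediction-correction analysis of He, Yuan and their coauthors [4,5,6], or the related projection methods of Giselsson [7] and Bùi and Combettes [8]. It introduces an auxiliary multiplier, rewrites the subproblems with a nonsymmetric block matrix, and verifies several properties of that matrix. Remark 3 gives the details.

Our proof needs neither the auxiliary multiplier nor the nonsymmetric matrix. We regard

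$$Ax^k,\qquad A\tilde x^k,\qquad b-By^k,\qquad b-B\tilde y^k$$

as the vertices of a quadrilateral, where $(x^k,y^k)$ is the current iterate and $(\tilde x^k,\tilde y^k)$ solves the subproblems. The two subproblems account for two opposite sides, and the metric accounts for the other two. Summing around the quadrilateral gives the descent inequality. The multiplier update is determined by a diagonal, and this gives the lower bound on the step size.

The method, its step-size function and the statement of the descent inequality come from [1], as does the usual way of applying monotonicity to the subproblems. The concluding Fejér argument is standard [1,2,7]. Identity (11) below is the elementary fact behind the cyclic monotonicity of the identity map (see [9, §24] for this notion). Our contribution is the quadrilateral derivation of the two estimates, which we have not seen elsewhere. No result from the references is used in the proofs.

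Section II states the method and proves its contractive properties. Section III proves convergence. Section IV treats the misprinted descent step, and Section V concludes.

## II. The Algorithm and its Contractive Properties

Let $H$ be symmetric positive definite, and let $R$ and $S$ be symmetric positive semidefinite. For $\tau>0$, put

$$N=\begin{pmatrix}A^\top HA+R&\\&B^\top HB+S\end{pmatrix},\qquad G=\begin{pmatrix}N&\\&(\tau H)^{-1}\end{pmatrix}.$$

For a positive semidefinite matrix $M$, we write $\|z\|_M^2=z^\top Mz$. We also write $u^k=(x^k,y^k)$, $w^k=(u^k,\lambda^k)$, and likewise $\tilde u^k$, $\tilde w^k$. The two mixed residuals are

$$p^k=A\tilde x^k+By^k-b,\qquad q^k=Ax^k+B\tilde y^k-b.$$

**Proximal Parallel Descent Method** (Sun and Liu [1])

**Step 0.** Choose $\gamma\in(0,2)$, $\tau>0$ and $w^0\in\mathcal W$. Start with $k=0$.

**Step 1.** Compute $\tilde x^k\in\mathcal X$ and $\tilde y^k\in\mathcal Y$ satisfying

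$$(x'-\tilde x^k)^\top\{f(\tilde x^k)-A^\top(\lambda^k-Hp^k)+R(\tilde x^k-x^k)\}\ge0,\quad\forall x'\in\mathcal X, \tag{3}$$

$$(y'-\tilde y^k)^\top\{g(\tilde y^k)-B^\top(\lambda^k-Hq^k)+S(\tilde y^k-y^k)\}\ge0,\quad\forall y'\in\mathcal Y, \tag{4}$$

and put

$$\tilde\lambda^k=\lambda^k-\tau H(A\tilde x^k+B\tilde y^k-b). \tag{5}$$

**Step 2.** With $d^k=w^k-\tilde w^k$ and

$$\varphi_k=\tfrac12\left(\|u^k-\tilde u^k\|_N^2+\|p^k\|_H^2+\|q^k\|_H^2\right), \tag{6}$$

take the descent step

$$w^{k+1}=w^k-\gamma\alpha_kd^k,\qquad \alpha_k=\varphi_k/\|d^k\|_G^2. \tag{7}$$

Increase $k$ by one and repeat from Step 1.

If $d^k=0$, then (5) gives $p^k=q^k=0$, so $\varphi_k=0$. In that case we put $\alpha_k=1$. Thus $\alpha_k\|d^k\|_G^2=\varphi_k$ for every $k$.

**Assumptions.**

- The set $\mathcal W^*$ is nonempty.
- The subproblems (3) and (4) have solutions.
- The matrix $N$, and hence $G$, is positive definite.

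**Remark 1.** The first two assumptions are made in [1]. The third holds when $R$ and $S$ are positive definite, as in [1], and then no rank condition is needed. It also holds for $R=0$ and $S=0$ when $A$ and $B$ have full column rank.

**Remark 2.** The step (7) is the one analyzed in [1]; see formula (26), Lemma 4 and Theorem 1 there. Formula (11) of [1] has $G^{-1}d^k$ in place of $d^k$. Section IV shows that this misprint must be corrected for the theorem to hold. We omit the stopping test of [1], since the theorem concerns the infinite sequence.

The following lemma contains the two estimates.

**Lemma 1.** Under the Assumptions, for every $k$ and every $w^*\in\mathcal W^*$,

$$(w^k-w^*)^\top Gd^k\ge\varphi_k\qquad\text{and}\qquad\|d^k\|_G^2\le(2+4\tau)\varphi_k. \tag{8}$$

**Proof.** Drop the index $k$, and write $d=(d_x,d_y,d_\lambda)$ and $\rho=\|d_x\|_R^2+\|d_y\|_S^2\ge0$. Translated by $-Ax^*=By^*-b$, the vertices of the quadrilateral are

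$$z_1=A(x-x^*),\quad z_2=A(\tilde x-x^*),\quad z_3=B(y^*-y),\quad z_4=B(y^*-\tilde y).$$

Put $z_5=z_1$. The sides $z_i-z_{i+1}$ are, in order, $Ad_x$, $p$, $-Bd_y$ and $-q$. Hence (6) and (5) read

$$\varphi=\frac12\sum_{i=1}^4\|z_i-z_{i+1}\|_H^2+\frac\rho2,\qquad d_\lambda=\tau H(z_2-z_4). \tag{9}$$

Add (3) at $x'=x^*$ to the first line of (2) at $x'=\tilde x$, and use the monotonicity of $f$. Do the same with (4), the second line of (2) and $g$. The results are

$$\begin{aligned}(\tilde x-x^*)^\top Rd_x+z_2^\top(\lambda-\lambda^*)&\ge z_2^\top H(z_2-z_3),\\ (\tilde y-y^*)^\top Sd_y-z_4^\top(\lambda-\lambda^*)&\ge z_4^\top H(z_4-z_1).\end{aligned} \tag{10}$$

By the definition of $G$,

$$\begin{aligned}(w-w^*)^\top Gd={}&z_1^\top H(z_1-z_2)+z_3^\top H(z_3-z_4)\\&+(x-x^*)^\top Rd_x+(y-y^*)^\top Sd_y+(z_2-z_4)^\top(\lambda-\lambda^*).\end{aligned}$$

The second line equals $\rho$ plus the two left sides of (10). Therefore

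$$(w-w^*)^\top Gd\ge\sum_{i=1}^4z_i^\top H(z_i-z_{i+1})+\rho.$$

Since $z_5=z_1$, expanding the squares shows that

$$\sum_{i=1}^4z_i^\top H(z_i-z_{i+1})=\frac12\sum_{i=1}^4\|z_i-z_{i+1}\|_H^2. \tag{11}$$

Together with (9), this gives the first inequality in (8).

For the second, the diagonal $z_2-z_4$ is the sum of two sides, so

$$\|z_2-z_4\|_H^2\le2\|z_2-z_3\|_H^2+2\|z_3-z_4\|_H^2\le4\varphi.$$

Thus $\|d\|_G^2=\|u-\tilde u\|_N^2+\tau\|z_2-z_4\|_H^2\le(2+4\tau)\varphi$. ∎

Fejér monotonicity follows at once.

**Theorem 1.** Under the Assumptions, let $\eta=\gamma(2-\gamma)/(2+4\tau)>0$. For every $k$ and every $w^*\in\mathcal W^*$,

$$\|w^{k+1}-w^*\|_G^2\le\|w^k-w^*\|_G^2-\eta\varphi_k. \tag{12}$$

**Proof.** By (7) and the first inequality in (8),

$$\|w^k-w^*\|_G^2-\|w^{k+1}-w^*\|_G^2\ge2\gamma\alpha_k\varphi_k-\gamma^2\alpha_k^2\|d^k\|_G^2=\gamma(2-\gamma)\alpha_k\varphi_k.$$

The second inequality in (8) gives $\alpha_k\ge1/(2+4\tau)$. ∎

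## III. Global Convergence

The next theorem contains Theorem 2 of [1], read as in Remark 2.

**Theorem 2.** Under the Assumptions, for every $\gamma\in(0,2)$ and every $\tau>0$, the sequence $\{w^k\}$ defined by (3)–(7) converges to a point of $\mathcal W^*$.

**Proof.** By (12), the sequence $\{w^k\}$ is bounded and $\sum_k\varphi_k<\infty$. By (6) and (8), the vectors $p^k$, $q^k$ and $d^k$ therefore tend to zero.

Choose a convergent subsequence $w^{k_j}\to w^\infty$. Then $\tilde w^{k_j}\to w^\infty$ as well, so $w^\infty$ lies in the closed set $\mathcal W$. Fix $x'$ and $y'$, and pass to the limit in (3) and (4) along this subsequence. As $f$ and $g$ are continuous, we obtain the first two lines of (2) for $w^\infty$. The third line follows from $p^{k_j}\to0$. Hence $w^\infty\in\mathcal W^*$.

Now (12) with $w^*=w^\infty$ shows that $\|w^k-w^\infty\|_G$ is nonincreasing. It tends to zero along a subsequence, so it tends to zero. ∎

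The proof evaluates $f$ and $g$ only at points of $\mathcal X$ and $\mathcal Y$, so it remains valid when the descent step leaves $\mathcal W$. Since $d^k\to0$, it also shows that the stopping test of [1] is met after finitely many steps for every positive tolerance.

**Remark 3.** For comparison, we describe the route through [4–8]. One introduces

$$\hat w=\big(\tilde x,\ \tilde y,\ \lambda-H(Ax+By-b)\big),\qquad K=\begin{pmatrix}A^\top HA+R&0&0\\0&B^\top HB+S&0\\-A&-B&H^{-1}\end{pmatrix}.$$

This auxiliary multiplier is displayed, for example, in [6, §3.2]. One must then:

1. rewrite the subproblems as a variational inequality for $\hat w$, perturbed by $K(w-\hat w)$;
2. check that the primal-dual operator of (2) is monotone;
3. verify that $K(w-\hat w)=Gd$;
4. expand $(w-\hat w)^\top K(w-\hat w)$ and compare it with $\varphi$;
5. show that $K+K^\top$ is positive definite, in order to bound the step size from below.

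After that, the Fejér argument of Theorems 1 and 2 is still required, either directly or inside a general result such as [7, Theorem 2]. This route also reaches every $\tau>0$, so our gain over it is in simplicity. The sum around the quadrilateral replaces items 1–4, and the bound on one diagonal replaces item 5.

## IV. An Example for the Misprinted Step

Formula (11) of [1], taken literally, is

$$w^{k+1}=w^k-\gamma\alpha_kG^{-1}d^k. \tag{13}$$

**Proposition 1.** For every $\gamma\in(0,2)$ and $\tau>0$, there is a problem satisfying the Assumptions, with $H,R,S$ positive definite and $A,B$ invertible, on which the method with (13) in place of the update in (7) generates an unbounded sequence.

**Proof.** Put $h=\gamma/16$, and take

$$\mathcal X=\mathcal Y=\mathbb R,\quad A=B=1,\quad b=0,\quad H=R=S=h,\quad f(x)=2hx,\quad g(y)=2hy.$$

Then $\mathcal W^*=\{0\}$ and $N=2hI$. The subproblems are linear equations with leading coefficient $4h$, so they are solvable.

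Suppose that $w^k=(t,-t,0)$ with $t\ne0$. Then (3) and (4) become $4h\tilde x^k=2ht$ and $4h\tilde y^k=-2ht$, and (5) gives $\tilde\lambda^k=0$. Consequently

$$d^k=\tfrac12w^k,\qquad q^k=-p^k=\tfrac t2,\qquad\|d^k\|_G^2=ht^2,\qquad\varphi_k=\tfrac34ht^2.$$

Thus $\alpha_k=3/4$ and $G^{-1}d^k=w^k/(4h)$, and (13) yields

$$w^{k+1}=\Big(1-\frac{3\gamma}{16h}\Big)w^k=-2w^k.$$

Starting from $w^0=(t_0,-t_0,0)$ with $t_0\neq0$, we obtain $w^k=(-2)^kw^0$. ∎

If $|t_0|\ge2\varepsilon$, then $|A(x^k-\tilde x^k)|\ge\varepsilon$ for all $k$, so the stopping test of [1] with tolerance $\varepsilon$ never ends this iteration. On the same problem, the step (7) gives $w^k=(1-3\gamma/8)^kw^0\to0$.

## V. Conclusion

Convergence of the proximal parallel descent method follows from two facts about one quadrilateral: the cyclic identity (11), and the bound on a diagonal by two sides. Under the Assumptions of Section II, they prove Sun and Liu's theorem for the descent step (7), for all $\gamma\in(0,2)$ and $\tau>0$. The variant with the extra factor $G^{-1}$ does not converge in general.
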